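**THE EXACT DEGREE FOR CONVEX PIECEWISE POLYNOMIAL APPROXIMATION ON ARBITRARY QUASI-UNIFORM TRIANGULATIONS**

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an $n$-dimensional convex polytope, $n\ge 2$. We show that convex piecewise polynomials of degree at most $k$ approximate every continuous convex function on $P$, along every quasi-uniform sequence of triangulations of $P$, if and only if $k>2^{n-2}$. For $n\ge3$ the same equivalence holds for shape-regular sequences. For $n\ge3$ and $k\le 2^{n-2}$ there is a quasi-uniform sequence of triangulations of the cube along which only polynomials can be approximated. Above the threshold, on the same classes of triangulations, strongly convex $C^{k+1}$ functions are approximated by strongly convex piecewise polynomials with the full order $k+1$.

2020 *Mathematics Subject Classification*: 26B25, 41A15, 41A29, 52B70, 65N30.

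*Key words and phrases*: Convexity, Strong convexity, Piecewise polynomial, Triangulation, Conforming approximation.

## 1. INTRODUCTION

Convexity enters optimization both as a hypothesis and as a constraint. In the multidimensional screening problem of mathematical economics [14] and in Newton's problem of least resistance [5], the unknown is itself a convex or concave function. In computations it is replaced by a function made of finitely many smooth pieces.

It is well understood how to test such a function for convexity. Chieu and Yao [7] showed that a piecewise $C^2$ function on a polyhedral subdivision of $\mathbb R^n$ is convex exactly when its limiting second-order subdifferential is positive semi-definite. Their argument locates any failure of convexity inside a piece or on a wall between two pieces, so faces of higher codimension need not be inspected; see also [3, 18]. A test, however, does not tell us how many functions pass it on a given subdivision.

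Choné and Le Meur [8] found that, for piecewise linear functions, too few may pass: on standard planar meshes the convex ones are not dense among all convex functions. Aguilera and Morin [1] obtained convergence by weakening the constraint, so that their discrete functions need not be convex. Wachsmuth [18] proved density of truly convex piecewise quadratics under an additional hypothesis on the meshes. That hypothesis holds, for instance, for uniformly acute or suitably protected Delaunay meshes, and it is retained in [2]. On general triangulations one can fall back on $C^1$ elements, which are available in degree $2^n+1$ and above [6, 12]. The aim here is to *determine, in every dimension, the degrees for which convex piecewise polynomials are dense whatever quasi-uniform triangulations are used*.

On a convex polytope of dimension $n\ge2$, these turn out to be exactly the degrees
$$k\ \ge\ 2^{n-2}+1 .$$
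The least degree is thus two in the plane, three in space and five in dimension four. For $n\ge3$ the answer is the same for all shape-regular sequences. In particular, quadratics need no further hypothesis on quasi-uniform planar meshes, they do need one in $\mathbb R^3$, and no fixed degree serves in all dimensions.

For $n\ge3$ and $k\le 2^{n-2}$ the failure can be total. On suitable quasi-uniform triangulations of the cube, every limit of convex piecewise polynomials of degree $k$ is a single polynomial. Above the threshold, smooth strongly convex functions are approximated with the same order as in the absence of the constraint. The negative result concerns specially constructed meshes, and our sequences of triangulations are not required to be nested.

The threshold comes from the faces of codimension three, which the convexity test never inspects. A triangulation can force a convex piecewise polynomial to be differentiable along such faces. The forced order of smoothness can then be doubled at each step down to the vertices.

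The plan of correcting an interpolant by a function with positive gradient jumps is taken from [18]. Doubling orders of smoothness underlie the elements of [6, 12], and their necessity for the construction of finite elements is studied in [13]. Three-dimensional fans on which all convex piecewise linear functions are linear occur in [10], and forced extra smoothness of splines is studied in [17]. The main new ingredients are an explicit corrector that works on every triangulation, and the construction of triangulations on which convexity forces all the doublings.

Section 2 collects notation and known facts. Section 3 constructs the convex approximations, and Section 4 constructs the rigid triangulations. The characterization of density and its counterpart for strong convexity are given in Section 5.

## 2. PRELIMINARIES

Throughout, $n\ge2$, $k\ge1$, and $P\subset\mathbb R^n$ is a convex polytope with nonempty interior. We write $\mathbb B$ for the open unit ball, $\Pi_k$ for the polynomials of degree at most $k$, and $\|\cdot\|_X$ for the supremum norm on $X$. A *form* is a homogeneous polynomial. A finite set is *determining* for a space of polynomials if no nonzero member of the space vanishes on it.

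A *complex* is a locally finite family $K$ of simplices that contains the faces of its members, and in which any two members are disjoint or meet in a common face. It is a *triangulation* of its union $|K|$. Its $n$-simplices are called *cells* and its $(n-1)$-simplices *facets*.

Let $\mathcal T$ be a triangulation of $P$. Put $h_T=\operatorname{diam}T$ for a cell $T$, and $h=h(\mathcal T)=\max_T h_T$. We call $\mathcal T$ *$\theta$-regular* if each cell $T$ contains a ball of radius $\theta h_T$, and *$\theta$-uniform* if each cell contains a ball of radius $\theta h$. A sequence $(\mathcal T_m)$ is *shape-regular* (respectively, *quasi-uniform*) if $h(\mathcal T_m)\to0$ and all its terms are $\theta$-regular (respectively, $\theta$-uniform) for one $\theta>0$.

Let $S_k(\mathcal T)$ be the space of continuous functions $s$ on $P$ that agree on each cell $T$ with some $s_T\in\Pi_k$. Derivatives of $s$ on $T$ are those of $s_T$. Let $S_k^+(\mathcal T)$ be the cone of convex members of $S_k(\mathcal T)$. If $F=T\cap T'$ is an interior facet and $\nu,\nu'$ are its unit normals pointing into $T,T'$, the *jump* of $s$ is the function
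$$[s]_F=\partial_\nu s_T+\partial_{\nu'}s_{T'}\quad\text{on }F .$$
We use the convexity test in the following known form.

**Lemma 2.1.** (cf. [3, 7, 18]). *A function $s\in S_k(\mathcal T)$ is convex if and only if $\nabla^2s_T$ is positive semi-definite on every cell $T$ and $[s]_F\ge0$ on every interior facet $F$.*

*Proof.* Necessity follows by restriction to lines. For sufficiency, take a segment in $\operatorname{int}P$ that is parallel to no facet and misses all simplices of dimension at most $n-2$. The derivative of $s$ along it is nondecreasing inside each cell. It does not decrease when the segment passes from $T'$ into $T$, because $\nabla s_T-\nabla s_{T'}=[s]_F\,\nu$ on $F$. Such segments are dense among all segments in $P$, and $s$ is continuous. $\blacksquare$

The letter $C$ denotes positive constants depending only on $n,k,\theta$. If two cells $T,T'$ of a $\theta$-regular triangulation of $P$ meet, we have the standard estimates

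$$h_{T'}\le Ch_T,\qquad \|p\|_{T'}\le C\|p\|_T,\qquad \|D^lp\|_T\le Ch_T^{-l}\|p\|_T\quad(p\in\Pi_k).\tag{2.1}$$

The first holds because boundedly many cells contain a given point and they are connected through facets. The other two follow by scaling.

Let $T$ be any simplex, with barycentric coordinates $\lambda_v$. A polynomial of degree at most $k$ on $\operatorname{aff}T$ has a unique representation $p=\sum_{|\alpha|=k}c_\alpha\lambda^\alpha$. The norms $\max|c_\alpha|$ and $\|p\|_T$ are equivalent, with constants depending only on $n$ and $k$. For a face $\tau$ of $T$ put $d_\tau(\alpha)=\sum_{v\notin\tau}\alpha_v$. Then

$$D^lp=0\text{ on }\tau\text{ for all }l\le r\quad\Longleftrightarrow\quad c_\alpha=0\text{ whenever }d_\tau(\alpha)\le r .\tag{2.2}$$

Indeed, after homogenization the $\lambda_v$ are linear coordinates and $\tau$ spans a coordinate subspace.

A *fan* is a finite family of pointed polyhedral cones that contains the faces of its members, and in which any two members meet in a common face. It is *rational* if its cones have rational generators, *simplicial* if each cone has linearly independent generators, and *complete* if its cones cover the space. A subfan $\Sigma$ of $\Sigma'$ is *full* if it contains every cone of $\Sigma'$ whose extreme rays all belong to $\Sigma$.

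**Theorem 2.2.** (see [9, 16]). *Every rational fan in $\mathbb R^n$ is a subfan of a complete rational fan.*

We also use the separation lemma [11, Section 1.2], applied to cones over simplices. If two simplices meet in a common face, possibly empty, then some affine function vanishes on that face, is positive at the remaining vertices of the first simplex, and is negative at the remaining vertices of the second.

Finally, let $\sigma$ be a simplex of a complex $K$, with barycenter $c_\sigma$. Put $N_\sigma=(\sigma-\sigma)^\perp$, and let $\pi_\sigma(x)$ be the orthogonal projection of $x-c_\sigma$ onto $N_\sigma$. The cones $\mathbb R_+\pi_\sigma(\tau)$, where $\sigma\subset\tau\in K$, form a simplicial fan $\Sigma(K,\sigma)$ in $N_\sigma$. Its cones correspond bijectively to these simplices $\tau$. Near any point of the relative interior $\operatorname{ri}\sigma$, the simplex $\tau$ coincides with the preimage of its cone under $\pi_\sigma$.

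## 3. CONSTRUCTION OF CONVEX APPROXIMATIONS

In this section $\mathcal T$ is a $\theta$-regular triangulation of $P$. On a cell $T$ with barycentric coordinates $\lambda_0,\dots,\lambda_n$ and facets $F_i=T\cap\{\lambda_i=0\}$, define

$$\psi=\sum_{i=0}^n\operatorname{vol}_{n-1}(F_i)\prod_{l\ne i}\lambda_l .\tag{3.1}$$

On a facet $F$ with barycentric coordinates $\mu_1,\dots,\mu_n$, define
$$\omega_F=\sum_{i=1}^n\prod_{l\ne i}\mu_l .$$
The weights in (3.1) make all jumps of $\psi$ nonnegative, whatever the shapes of the cells.

**Lemma 3.1.** *The function $\psi$ belongs to $S_n(\mathcal T)$. For every cell $T$ and every interior facet $F\subset T$,*
$$\|D^l\psi\|_T\le Ch_T^{\,n-1-l}\quad(l=0,1,2),\qquad [\psi]_F\ge C^{-1}h_T^{\,n-2}\,\omega_F .$$

*Proof.* On $F_0$ we have $\psi=\operatorname{vol}_{n-1}(F_0)\lambda_1\cdots\lambda_n$, which depends only on $F_0$. Also $\psi$ vanishes on all faces of smaller dimension. Hence $\psi$ is continuous. The upper bounds follow by scaling.

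The inner unit normal of $F_i$ is $\nu_i=\nabla\lambda_i/\|\nabla\lambda_i\|$, and $\operatorname{vol}_{n-1}(F_i)=n\operatorname{vol}_n(T)\|\nabla\lambda_i\|$. Differentiating (3.1) and setting $\lambda_0=0$ gives

$$\partial_{\nu_0}\psi=n\operatorname{vol}_n(T)\sum_{i=1}^n\|\nabla\lambda_0\|\,\|\nabla\lambda_i\|\,\big(1+\langle\nu_0,\nu_i\rangle\big)\prod_{l\ne0,i}\lambda_l\quad\text{on }F_0.\tag{3.2}$$

Since $n\ge2$, the vectors $\nu_0,\nu_i$ are linearly independent, so every coefficient in (3.2) is positive. These coefficients are homogeneous of degree $n-2$ under dilation of $T$. Up to translation, the simplices of diameter one that contain a ball of radius $\theta$ form a compact set. Thus $\partial_{\nu_0}\psi\ge C^{-1}h_T^{n-2}\omega_{F_0}$. The contribution to the jump from the neighboring cell is nonnegative by the same formula. $\blacksquare$

The function $\omega_F$ vanishes on the faces of dimension $n-3$. We therefore need an interpolant whose jumps vanish there too. The construction follows the pattern of [6, 12].

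**Lemma 3.2.** *Let $k>2^{n-2}$, $\varphi\in C^{k+1}(P)$ and $M=\|D^{k+1}\varphi\|_P$. There is $s\in S_k(\mathcal T)$ such that, for every cell $T$ and every interior facet $F\subset T$,*
$$\|D^l(s-\varphi)\|_T\le CMh_T^{\,k+1-l}\quad(l=0,1,2),\qquad |[s]_F|\le CMh_T^{\,k}\,\omega_F .$$

*Proof.* Put $r_j=\lfloor2^{n-3-j}\rfloor$ and $r(\sigma)=r_{\dim\sigma}$. Then $r_j\ge2r_{j+1}$ and $k>2r_0$. For each $\sigma\in\mathcal T$, fix a cell $T_\sigma\supset\sigma$, and let $t_\sigma$ be the Taylor polynomial of $\varphi$ of degree $k$ at $c_\sigma$. By induction on $\dim\sigma$ we construct $q_\sigma\in\Pi_k$ such that

$$D^l(q_\sigma-q_\tau)=0\ \text{ on }\tau\quad\text{for every proper face }\tau\subset\sigma\text{ and }l\le r(\tau),\tag{3.3}$$

$$\|q_\sigma-t_\sigma\|_{T_\sigma}\le CMh_{T_\sigma}^{k+1}.\tag{3.4}$$

For a vertex take $q_\sigma=t_\sigma$. In general, expand all polynomials in the barycentric coordinates of $T_\sigma$. If $d_\tau(\alpha)\le r(\tau)$ for some proper face $\tau$ of $\sigma$, give $q_\sigma$ the coefficient $c_\alpha(q_\tau)$. Otherwise give it the coefficient $c_\alpha(t_\sigma)$.

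To check that this is consistent, suppose that two faces $\tau,\tau'$ qualify for the same $\alpha$. If one contains the other, their coefficients agree by (2.2) and the induction hypothesis. If neither contains the other, put $\rho=\tau\cap\tau'$. Then
$$d_\rho(\alpha)\le r(\tau)+r(\tau')\le 2r_0<k,$$
so $\rho\ne\emptyset$. As $\rho$ is a proper face of both $\tau$ and $\tau'$, we have $r(\tau)+r(\tau')\le r(\rho)$. Both coefficients therefore equal $c_\alpha(q_\rho)$. Thus $q_\sigma$ is well defined, and (3.3) follows from (2.2).

For a proper face $\tau$, the cells $T_\tau$ and $T_\sigma$ meet. Taylor's formula, (2.1) and the induction hypothesis give $\|q_\tau-t_\sigma\|_{T_\sigma}\le CMh_{T_\sigma}^{k+1}$. Each coefficient of $q_\sigma-t_\sigma$ is either zero or a coefficient of some $q_\tau-t_\sigma$. This proves (3.4).

Set $s=q_T$ on each cell $T$. By (3.3), $s$ is continuous. The first estimate of the lemma follows from (3.4), (2.1) and Taylor's formula. It implies $\|[s]_F\|_F\le CMh_T^k$.

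By (3.3), the jump $[s]_F$ vanishes on every face of $F$ with at most $n-2$ vertices. Write it as a form of degree $k-1\ge1$ in $\mu_1,\dots,\mu_n$. Only monomials involving at least $n-1$ of these variables occur, and each such monomial is at most $\omega_F$ on $F$. The coefficients are bounded by $CMh_T^k$, which gives the second estimate. $\blacksquare$

**Theorem 3.3.** *Let $k>2^{n-2}$. Suppose that $\mathcal T$ is $\theta$-regular, and $\theta$-uniform if $n=2$.*

(a) *For every $\varphi\in C^{k+1}(P)$ there is $s\in S_k(\mathcal T)$, with all jumps nonnegative, such that on every cell $T$*

$$\|D^l(s-\varphi)\|_T\le C\,\|D^{k+1}\varphi\|_P\,h^{k+1-l}\qquad(l=0,1,2).\tag{3.5}$$

(b) *For every convex $L$-Lipschitz function $\varphi$ on $P$ there is $s\in S_k^+(\mathcal T)$ with $\|s-\varphi\|_P\le C'Lh^{(k-1)/(k+1)}$, where $C'$ depends only on $n,k,\theta$ and $P$.*

*Proof.* (a) Let $s_0$ be given by Lemma 3.2, and put
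$$s=s_0+C_1Mh^{k+2-n}\psi .$$
Since $k\ge2^{n-2}+1\ge n$, we have $s\in S_k(\mathcal T)$ and $h_T^k\le h^{k+2-n}h_T^{n-2}$. By the two lemmas, all jumps of $s$ are nonnegative once $C_1=C_1(n,k,\theta)$ is large enough. Moreover,
$$h^{k+2-n}\|D^l\psi\|_T\le Ch^{k+2-n}h_T^{\,n-1-l}\le Ch^{k+1-l}.$$
The last inequality uses $\theta$-uniformity only when $n=l=2$. This proves (3.5).

(b) Extend $\varphi$ to the convex $L$-Lipschitz function $\min_{y\in P}\{\varphi(y)+L\|x-y\|\}$ on $\mathbb R^n$, and mollify at scale $\delta$. The result $\varphi_\delta$ is convex, with $\|\varphi_\delta-\varphi\|_P\le L\delta$ and $\|D^{k+1}\varphi_\delta\|_P\le CL\delta^{-k}$.

Apply (a) to $\varphi_\delta$ and add $C_2L\delta^{-k}h^{k-1}\|x\|^2$. For $C_2=C_2(n,k,\theta)$ large, the sum is convex by Lemma 2.1. Its distance from $\varphi$ is at most $C'L(\delta+\delta^{-k}h^{k-1})$. Now take $\delta=h^{(k-1)/(k+1)}$. $\blacksquare$

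## 4. CONSTRUCTION OF RIGID TRIANGULATIONS

In this section $n\ge3$. We need four lemmas. The first will produce one derivative from convexity, and the second will double the order of smoothness.

**Lemma 4.1.** *Let $e_1,e_2,e_3$ be a basis of a three-dimensional space $E$, with indices taken modulo 3, and put*
$$W_i=\operatorname{cone}\{e_{i+1}+3e_i,\ e_{i+1}-3e_i\}.$$
*These three cones meet pairwise only at the origin. Every sublinear function $f:E\to\mathbb R$ that is linear on each $W_i$ is linear on $E$.*

*Proof.* A nonzero point of $W_i$ has positive $(i+1)$-th coordinate and zero $(i+2)$-th coordinate. This gives the first assertion.

Put $w_i=f(e_i)+f(-e_i)\ge0$. By sublinearity, $3f(\pm e_i)\le f(e_{i+1}\pm3e_i)+f(-e_{i+1})$. Adding the two inequalities and using linearity on $W_i$, we get $3w_i\le2w_{i+1}$. Summation over $i$ shows that every $w_i$ is zero. The vectors $u$ with $f(u)+f(-u)=0$ form a subspace on which $f$ is linear, and this subspace contains a basis. $\blacksquare$

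**Lemma 4.2.** *Let $A,B$ be finite subsets of a finite-dimensional space $E$, and suppose that $B$ is determining for the forms of each degree at most $r$. Let $p_e$, $e\in A\cup B$, be polynomials on $E$. Suppose that for all $a\in A$ and $b\in B$ the polynomial*
$$(\xi,\eta)\mapsto(p_a-p_b)(\xi a+\eta b)$$
*lies in the ideal generated by $\xi^{r+1}$ and $\eta^{r+1}$. Then for every $d\le2r$ there is a form $H_d$ of degree $d$ such that, for all $a\in A$, the coefficient of $\xi^d$ in $p_a(\xi a)$ equals $H_d(a)$.*

*Proof.* Write $d=i+l$ with $0\le i,l\le r$. Let $\beta_e(y,z)$ be the coefficient of $\xi^i\eta^l$ in $p_e(\xi y+\eta z)$. It is a form of degree $i$ in $y$ and of degree $l$ in $z$. By hypothesis, $\beta_a(a,b)=\beta_b(a,b)$.

Since $B$ is determining, there are forms $\ell_b$ of degree $l$ such that $f=\sum_{b\in B}f(b)\ell_b$ for every form $f$ of degree $l$. Taking $f=\beta_a(a,\cdot)$, we obtain
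$$\beta_a(a,a)=\sum_{b\in B}\beta_a(a,b)\,\ell_b(a)=\sum_{b\in B}\beta_b(a,b)\,\ell_b(a).$$
The right side is a fixed form of degree $d$ evaluated at $a$. The left side is $\binom di$ times the coefficient of $\xi^d$ in $p_a(\xi a)$. $\blacksquare$

The next two lemmas let us place these configurations in a triangulation without subdividing them. They are periodic versions of the classical technique of extending a complex by surrounding it with thin simplices; cf. [4, Chapter I].

Put $\Lambda=3\mathbb Z^n$. A complex in $\mathbb R^n$ is *periodic* if it is invariant under $\Lambda$. It then has finitely many simplices modulo $\Lambda$. A periodic complex is *admissible* if its vertices are rational and its simplices have diameter less than $3/2$.

**Lemma 4.3.** *Let $K$ be admissible and $\sigma\in K$. Let $\Sigma'$ be a rational simplicial fan in $N_\sigma$ containing $\Sigma=\Sigma(K,\sigma)$ as a full subfan. Then there is an admissible complex $K'\supset K$ with $\Sigma(K',\sigma)=\Sigma'$. It is obtained by adding the simplices corresponding to the cones of $\Sigma'\setminus\Sigma$, their faces, and the $\Lambda$-translates of these. The new rays correspond to new vertices.*

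*Proof.* Write $c=c_\sigma$. For a ray $\rho$ of $\Sigma$, let $v_\rho$ be the vertex outside $\sigma$ of the corresponding simplex of $K$. For a new ray $\rho$, choose a rational generator $u_\rho$ and put $v_\rho=c+\varepsilon u_\rho$, where $\varepsilon>0$ is small and rational. For $W\in\Sigma'$ let
$$\Delta_W=\operatorname{conv}\big(\sigma\cup\{v_\rho:\rho\text{ is an extreme ray of }W\}\big).$$
Projecting by $\pi_\sigma$ shows that each $\Delta_W$ is a simplex and that $\Delta_W\cap\Delta_{W'}=\Delta_{W\cap W'}$. The $\Delta_W$ with $W\in\Sigma$ are exactly the simplices of $K$ containing $\sigma$.

Let $W_0$ be the face of $W$ generated by its old rays. By fullness, $\Delta_{W_0}\in K$. Since $\Delta_W\to\Delta_{W_0}$ as $\varepsilon\to0$, we may assume that $\operatorname{diam}\Delta_W<3/2$. All $\Delta_W$ then lie in $c+\frac32\mathbb B$, and the $\Lambda$-translates of this ball are pairwise disjoint.

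It remains to compare $\Delta_W$ with the finitely many $\tau\in K$ that meet this ball and do not contain $\sigma$. Choose an affine function $\ell$ that vanishes on $\Delta_{W_0}\cap\tau$, is positive at the other vertices of $\Delta_{W_0}$, and is negative at the other vertices of $\tau$. As $\sigma\not\subset\tau$, we have $\ell(c)>0$. For small $\varepsilon$, therefore, $\ell$ is positive at all new vertices. Hence $\Delta_W\cap\tau=\Delta_{W_0}\cap\tau$, which is empty or a face of both simplices. $\blacksquare$

**Lemma 4.4.** *Every admissible complex $K$ is a subcomplex of a periodic triangulation of $\mathbb R^n$.*

*Proof.* Treat the vertices $v$ of $K$ in turn, one from each $\Lambda$-orbit. By Theorem 2.2, the fan $\Sigma$ of the current complex at $v$ lies in a complete rational fan. Go through the cones $W\notin\Sigma$ of that fan by increasing dimension. Subdivide each by joining a rational ray through $\operatorname{ri}W$ to its already subdivided relative boundary. The result is a complete rational simplicial fan in which $\Sigma$ is full, so Lemma 4.3 applies.

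We arrive at an admissible complex $L\supset K$ such that every vertex of $K$ is interior to $|L|$. For $\tau\in L$, a point of $\operatorname{ri}\tau$ is interior to $|L|$ exactly when $\Sigma(L,\tau)$ is complete. Consequently $|K|\subset\operatorname{int}|L|$, and the boundary of $|L|$ is the union of a subcomplex $L_0$ disjoint from $K$.

Choose finitely many rational hyperplanes, including the coordinate hyperplanes, whose half-spaces cut out a representative of each orbit of simplices of $L$. Their $\Lambda$-translates form a locally finite arrangement with bounded regions. Its barycentric subdivision is a periodic triangulation in which each simplex of $L$ is a union of simplices.

Keep the part of this triangulation lying in $\mathbb R^n\setminus\operatorname{int}|L|$. It induces a subdivision of $L_0$. Extend that subdivision to $L$ by increasing dimension: leave the simplices of $K$ unchanged, and cone each simplex of $L\setminus(K\cup L_0)$ from its barycenter over its subdivided boundary. The two parts agree on $|L_0|$ and together form the required triangulation. $\blacksquare$

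**Theorem 4.5.** *Let $n\ge3$. There are a periodic triangulation $\mathcal T_*$ of $\mathbb R^n$ and nonempty finite sets $A_z\subset z+\frac1{10}\mathbb B$, $z\in\mathbb Z^n$, with the following property. Let $k\le2^{n-2}$, and let $Q$ be a closed cube with edges parallel to the axes. Suppose that $s:Q+2\mathbb B\to\mathbb R$ is convex and agrees with a member of $\Pi_k$ on each simplex of $\mathcal T_*$ contained in its domain. Then there is a single $p\in\Pi_k$ such that*
$$s=p\ \text{ on }A_z\quad\text{for all }z\in Q\cap\mathbb Z^n .$$

*Proof.* Put $\kappa=2^{n-2}$. We first build admissible complexes $K_0\subset K_1\subset\dots\subset K_{n-2}$ with $\dim K_j=j+1$.

**Step 1.** *The graph $K_0$.* Choose sets $A_z\subset z+\frac1{10}\mathbb B$ of $\dim\Pi_\kappa$ rational points each, with $A_{z+\zeta}=A_z+\zeta$ for $\zeta\in\Lambda$. We require that each $A_z$ be determining for $\Pi_\kappa$. We also require that, for every $w\in\mathbb Z^n$, any four points from the sets $A_z$ with $z\in w+\{-1,0,1\}^n$ be affinely independent. These $3^n$ indices are distinct modulo $\Lambda$, and $n\ge3$. The requirements therefore exclude only finitely many proper algebraic sets of choices.

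Join distinct points $a\in A_z$ and $b\in A_{z'}$ by an edge whenever $\|z-z'\|\le1$. Such an edge stays within distance $1/10$ of $[z,z']$. If two edges meet, the corresponding lattice segments share a lattice point $w$. By affine independence, two distinct edges can then meet only at a common endpoint. We obtain an admissible complex $K_0$.

**Step 2.** *From $K_j$ to $K_{j+1}$, for $0\le j\le n-4$.* Treat the $j$-simplices $\sigma$ of $K_j$ in turn, one from each orbit. The current complex will always have dimension at most $j+2$. Thus its fan $\Sigma$ at $\sigma$ has cones of dimension at most two, while $\dim N_\sigma=n-j\ge4$.

Let $G$ contain one rational generator of each ray of $\Sigma$. Choose a finite set $B_\sigma\subset N_\sigma$ of rational vectors that is determining for the polynomials of degree at most $\kappa$ on $N_\sigma$. Choose its members one at a time, each outside the span of any three vectors taken from $G$ and from those already chosen. Both requirements can be met by making each new vector avoid a proper algebraic subset of $N_\sigma$.

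For each $b\in B_\sigma$ in order, add to the fan the cones $\mathbb R_+b$ and $\operatorname{cone}\{u,b\}$, $u\in G$. By the choice of $b$, the cone $\operatorname{cone}\{u,b\}$ meets any earlier cone $W$ in $\mathbb R_+u\cap W$. It meets $\operatorname{cone}\{u',b\}$, $u'\ne u$, in $\mathbb R_+b$. So we get a simplicial fan in which $\Sigma$ is full, and we apply Lemma 4.3.

When all orbits have been treated, call the result $K_{j+1}$, and put $B_{\sigma+\zeta}=B_\sigma$ for $\zeta\in\Lambda$. For every $j$-simplex $\sigma\in K_j$ we have

$$\operatorname{cone}\{u,b\}\in\Sigma(K_{j+1},\sigma)\quad\text{for all rays }\mathbb R_+u\in\Sigma(K_j,\sigma)\text{ and all }b\in B_\sigma .\tag{4.1}$$

**Step 3.** *The complex $K_{n-2}$ and the triangulation.* If $\sigma$ is an $(n-3)$-simplex of $K_{n-3}$, then $\dim N_\sigma=3$, and the nonzero cones of $\Sigma(K_{n-3},\sigma)$ are finitely many rays. Choose a rational basis of $N_\sigma$ whose coordinate planes contain none of these rays. By Lemma 4.3 we can add to the fan the three cones of Lemma 4.1 and their faces.

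The only old vertices of the added simplices are those of $\sigma$ or of a translate of $\sigma$. The fans at the $(n-3)$-simplices of $K_{n-3}$ in other orbits are therefore unchanged, and we can treat all orbits in turn. Call the result $K_{n-2}$. Let $\mathcal T_*\supset K_{n-2}$ be given by Lemma 4.4.

**Step 4.** *Forced smoothness.* Let $s$ be as in the theorem, and fix $a\in A_z$ with $z\in Q\cap\mathbb Z^n$. Every simplex of $K_{n-2}$ containing $a$ lies in $Q+2\mathbb B$. Put $r_j=2^{n-3-j}$. We claim that, for $0\le j\le n-3$ and every $j$-simplex $\sigma\in K_j$ containing $a$, there is a polynomial $q_\sigma$ on $\mathbb R^n$ such that

$$|s-q_\sigma|\le\mathrm{const}\cdot\operatorname{dist}(\cdot,\operatorname{aff}\sigma)^{r_j+1}\quad\text{on every }\tau\in K_j\text{ containing }\sigma .\tag{4.2}$$

Let $U$ contain one generator of each ray of $\Sigma(K_j,\sigma)$. Since $\dim K_j=j+1$, this fan has no larger cones. For $x\in\operatorname{ri}\sigma$, $u\in U$ and small $\xi\ge0$, write
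$$s(x+\xi u)=\gamma_0(x)+\sum_{d\ge1}\gamma_d(x,u)\,\xi^d .$$
The coefficients are polynomials in $x\in\operatorname{aff}\sigma$. To obtain (4.2), it suffices to show that for all $x\in\operatorname{ri}\sigma$ and $1\le d\le r_j$,

$$\gamma_d(x,\cdot)\text{ is the restriction to }U\text{ of a form of degree }d\text{ on }N_\sigma .\tag{4.3}$$

Indeed, choose a linear map $E_d$ from $\mathbb R^U$ to the forms of degree $d$ such that $(E_dg)|_U=g$ whenever $g$ is the restriction of such a form. Define
$$q_\sigma(x+w)=\gamma_0(x)+\sum_{d=1}^{r_j}\big(E_d\gamma_d(x,\cdot)\big)(w),\qquad x\in\operatorname{aff}\sigma,\ w\in N_\sigma .$$
This is a polynomial. Under (4.3), $q_\sigma(x+\xi u)$ reproduces the above expansion through order $r_j$ for $x\in\operatorname{ri}\sigma$, and hence for all $x\in\operatorname{aff}\sigma$. This gives (4.2).

We prove (4.3) by downward induction on $j$. Let $j=n-3$. Since $s$ is convex near $x$, the directional derivative $s'(x;\cdot)$ is a finite sublinear function on $N_\sigma$. It is linear on each of the three cones added in Step 3, because $s$ is a polynomial on the corresponding simplices. By Lemma 4.1 it is linear on $N_\sigma$. As $r_{n-3}=1$ and $\gamma_1(x,u)=s'(x;u)$, this is (4.3).

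Now let $j\le n-4$ and put $r=r_{j+1}$. For $e\in U\cup B_\sigma$, let $\tau_e\in K_{j+1}$ be the $(j+1)$-simplex containing $\sigma$ that corresponds to $\mathbb R_+e$. The induction hypothesis provides $q_{\tau_e}$. Fix $x\in\operatorname{ri}\sigma$ and put $p_e(w)=q_{\tau_e}(x+w)$ for $w\in N_\sigma$.

Let $u\in U$ and $b\in B_\sigma$. By (4.1), for small $\xi,\eta\ge0$ the points $x+\xi u+\eta b$ lie in one simplex of $K_{j+1}$, which contains both $\tau_u$ and $\tau_b$. So $s(x+\xi u+\eta b)$ is a polynomial $g(\xi,\eta)$ there. By (4.2) for $\tau_u$, the polynomial $g(\xi,\eta)-p_u(\xi u+\eta b)$ is divisible by $\eta^{r+1}$. Likewise $g(\xi,\eta)-p_b(\xi u+\eta b)$ is divisible by $\xi^{r+1}$.

Lemma 4.2 thus applies to the sets $U$ and $B_\sigma$. Since $p_u(\xi u)=s(x+\xi u)$ for small $\xi\ge0$, it yields (4.3) for $d\le2r=r_j$. The claim is proved.

**Step 5.** *The last doubling.* Let $z,z'\in Q\cap\mathbb Z^n$ with $\|z-z'\|\le1$. Put $A=A_z\cup A_{z'}$ and $r=r_0$, so that $k\le2r$. Any two distinct points of $A$ are joined by an edge of $K_0$.

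By (4.2), for each $a\in A$ there is a polynomial $q_a$ with $s-q_a=O(\|\cdot-a\|^{r+1})$ on the edges of $K_0$ at $a$. Since $s$ has degree at most $k$ on these edges, this remains true when $q_a$ is replaced by its Taylor polynomial of degree $k$ at $a$. So assume $q_a\in\Pi_k$.

Put $\hat a=(a,1)\in\mathbb R^{n+1}$, and for $q\in\Pi_k$ let $\hat q(y,y_0)=y_0^kq(y/y_0)$. If $g\in\Pi_k$ agrees with $s$ on an edge $[a,b]$, then
$$(\hat g-\hat q_a)(\xi\hat a+\eta\hat b)=(\xi+\eta)^k\,(g-q_a)\Big(a+\frac{\eta}{\xi+\eta}(b-a)\Big)$$
is a polynomial divisible by $\eta^{r+1}$. In the same way, $(\hat g-\hat q_b)(\xi\hat a+\eta\hat b)$ is divisible by $\xi^{r+1}$.

Apply Lemma 4.2 to the polynomials $\hat q_a$, with both sets equal to $\{\hat a:a\in A\}$ and with $d=k$. Its hypothesis is trivial for $a=b$. We get $s(a)=\hat q_a(\hat a)=H_k(a,1)$ for all $a\in A$. Thus $s$ agrees on $A_z\cup A_{z'}$ with a member of $\Pi_k$.

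Each $A_z$ is determining for $\Pi_k$, and any two lattice points of $Q$ are connected by unit steps within $Q$. All these polynomials therefore coincide. $\blacksquare$

## 5. CHARACTERIZATION OF DENSITY

The two constructions combine to give the main result.

**Theorem 5.1.** *Let $P\subset\mathbb R^n$, $n\ge2$, be a convex polytope with nonempty interior, and let $k\ge1$. The following are equivalent.*

(i) $k>2^{n-2}$.

(ii) *For every quasi-uniform sequence $(\mathcal T_m)$ of triangulations of $P$, every continuous convex function on $P$ is a uniform limit of functions $s_m\in S_k^+(\mathcal T_m)$.*

*If $n\ge3$, "quasi-uniform" may be replaced by "shape-regular" in* (ii).

*Moreover, let $n\ge3$ and let $P$ have rational vertices. Then there is a quasi-uniform sequence $(\mathcal T_m)$ such that, for every $k\le2^{n-2}$, each finite pointwise limit on $\operatorname{int}P$ of functions $s_m\in S_k^+(\mathcal T_m)$ is a polynomial of degree at most $k$.*

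*Proof.* Suppose (i) holds. A continuous convex function $\varphi$ on $P$ is the uniform limit, as $L\to\infty$, of the convex Lipschitz functions $\min_{y\in P}\{\varphi(y)+L\|x-y\|\}$. Hence (ii) follows from Theorem 3.3(b). For $n\ge3$ the same argument covers shape-regular sequences.

Suppose now that $k\le2^{n-2}$. Every quasi-uniform sequence is shape-regular, so it is enough to find a quasi-uniform sequence for which approximation fails. If $n\ge3$, take $\mathcal T_*$ from Theorem 4.5. If $n=2$, let $\mathcal T_*$ be the triangulation of the plane by the lines on which $x_1$, $x_2$ or $x_1-x_2$ is an integer.

**Case 1.** *$P$ has rational vertices.* Write $P=\{x:\langle a_i,x\rangle\le b_i\text{ for all }i\}$ with finitely many $a_i\in\mathbb Z^n$ and $b_i\in\mathbb Z$. For a positive integer $m$, the sets $T\cap mP$, where $T$ is a cell of $\mathcal T_*$, form together with their faces a polyhedral subdivision of $mP$.

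Each $T\cap mP$ is a $\Lambda$-translate of a set $T_0\cap\{x:\langle a_i,x\rangle\le c_i\text{ for all }i\}$. Here $T_0$ runs over finitely many cells and the $c_i$ are integers. Since $T_0$ is bounded, only finitely many such sets occur, independently of $m$.

Triangulate this subdivision by increasing dimension. Keep the members that are simplices, and cone each of the others from the average of its vertices over its triangulated boundary. Only finitely many cells arise up to translation, and every simplex of $\mathcal T_*$ contained in $mP$ is kept. Scaling by $1/m$ gives a quasi-uniform sequence $(\mathcal T_m)$ of triangulations of $P$.

Let $s_m\in S_k^+(\mathcal T_m)$ converge pointwise on $\operatorname{int}P$ to a finite function $\varphi$. The convergence is locally uniform by [15, Theorem 10.8]. Fix a closed cube $Q\subset\operatorname{int}P$ with edges parallel to the axes.

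Assume $n\ge3$. For large $m$, Theorem 4.5 applies to $s_m(\cdot/m)$ and the cube $mQ$. So $s_m$ agrees with some $p_m\in\Pi_k$ on the set
$$X_m=m^{-1}\bigcup_{z\in mQ\cap\mathbb Z^n}A_z .$$
The sets $X_m$ converge to $Q$ in the Hausdorff distance. Choose $\dim\Pi_k$ points of $Q$ that are determining for $\Pi_k$, and approximate them by points of $X_m$. Continuity of interpolation shows that $p_m$ converges to some $p\in\Pi_k$. Approximating an arbitrary point of $Q$ in the same way, we get $\varphi=p$ on $Q$. As $\operatorname{int}P$ is connected, $\varphi=p$ throughout it. This proves the last assertion of the theorem. In particular, the convex function $g(x)=e^{x_1}$ is not a limit.

Assume $n=2$, so that $k=1$. Here we have the obstruction of [8]. Let $x$ be the lower left corner of a grid square in $Q$, of side $t=1/m$. The function $s_m$ is affine on the diagonal through $x$ and convex on the other diagonal. Hence
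$$s_m(x)+s_m\big(x+(t,t)\big)\le s_m\big(x+(t,0)\big)+s_m\big(x+(0,t)\big).$$
By summation and passage to the limit, $\varphi$ satisfies the same inequality at the corners of $Q$. The convex function $g(x)=(x_1+x_2)^2$ does not, so it is not a limit.

**Case 2.** *$P$ is arbitrary.* Let $\Delta$ be the standard simplex, with vertices $v_0,\dots,v_n$, and take the triangulations of $\Delta$ from Case 1. Send the barycenter of each $j$-dimensional face of $P$ to $v_j$, and extend affinely over the barycentric subdivision of $P$. This defines a continuous map $f:P\to\Delta$ that maps each cell of that subdivision bijectively onto $\Delta$.

Pull the triangulations of $\Delta$ back to each cell. They agree on common faces, and only finitely many affine maps are involved. We thus obtain a quasi-uniform sequence of triangulations of $P$.

Let $f_0$ be the affine map of $\mathbb R^n$ that agrees with $f$ on one chosen cell, and let $g$ be as in Case 1. The convex function $g\circ f_0$ cannot be approximated even on that cell. Hence (ii) fails. $\blacksquare$

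**Remark.** For $n=2$, quasi-uniformity was used only to bound the Hessian of the corrector in Theorem 3.3. We do not decide whether convex piecewise quadratics are dense along all shape-regular planar sequences, including strongly graded ones.

A function $\varphi$ is *strongly convex* on $P$ with constant $\rho>0$ if $\varphi-\rho\|\cdot\|^2$ is convex on $P$. Above the threshold this property can be preserved as well.

**Theorem 5.2.** *Let $k>2^{n-2}$, and let $(\mathcal T_m)$ be a shape-regular sequence of triangulations of $P$, quasi-uniform if $n=2$. Let $\varphi$ be continuous and strongly convex on $P$ with constant $\rho$.*

(a) *The function $\varphi$ is a uniform limit of functions $s_m\in S_k(\mathcal T_m)$ that are strongly convex with the same constant $\rho$.*

(b) *If $\varphi\in C^{k+1}(P)$ and $0<\rho'<\rho$, then for all large $m$ there is $s_m\in S_k(\mathcal T_m)$, strongly convex with constant $\rho'$, such that on every cell $T$*
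$$\|D^l(s_m-\varphi)\|_T\le C\,\|D^{k+1}\varphi\|_P\;h(\mathcal T_m)^{k+1-l}\qquad(l=0,1,2).$$

*Proof.* (a) Apply Theorem 5.1 to $\varphi-\rho\|\cdot\|^2$, and add $\rho\|\cdot\|^2$ to the approximations. They remain in $S_k(\mathcal T_m)$ because $k\ge2$.

(b) Take $s_m$ from Theorem 3.3(a). We have $\nabla^2\varphi\succeq2\rho I$, and (3.5) with $l=2$ gives $\nabla^2s_m\succeq2\rho'I$ on every cell for large $m$. The function $s_m-\rho'\|\cdot\|^2$ has the same nonnegative jumps as $s_m$. By Lemma 2.1 it is convex. $\blacksquare$
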